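# Replay $\pi$ Learning: Optimal Sample Complexity up to a Constant for Ergodic Markov Decision Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an average-reward Markov decision process (MDP) with $S$ states and $A$ actions that is accessible only through sampled transitions. When every policy mixes within $t_{mix}$ steps, the best known bound for finding an $\epsilon$-optimal policy with probability $1-\delta$ is $O(SA\,t_{mix}\epsilon^{-2}\log(SA/\delta))$ samples. No method that fixes its queries in advance can do better. We propose an adaptive method, Replay $\pi$ Learning, that needs only
$$O\left(\frac{SA\,t_{mix}}{\epsilon^2}\log\frac1\delta\right)$$
samples for every $\epsilon\in(0,1)$. We prove a matching lower bound, which determines the minimax sample complexity up to an absolute constant. For weakly communicating MDPs with $A\ge\log S$, we reduce the factor $\log(SA)$ in the best known bound to $\log\log(SA)$.

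**Keywords:** Markov decision process, average reward, sample complexity, adaptive sampling, duality, mixing time

## 1 Introduction

Consider a planner who must control an unknown Markov chain and who pays for each call to a simulator. The system has a state space $\mathcal S$ of size $S$ and an action space $\mathcal A$ of size $A\ge2$. Given a pair $(i,a)$, a sampling oracle returns an independent sample $(j,r)$. The next state $j$ has distribution $P_{ia}$. The reward $r\in[0,1]$ has mean $r_{ia}$ and may be correlated with $j$.

A stationary randomized policy $\pi$ plays action $a$ in state $i$ with probability $\pi_{ia}$. It has a transition matrix $P^\pi$, a reward vector $r^\pi$, and an average reward
$$\bar v^\pi(i)=\lim_{T\to\infty}\mathbf E^\pi\Big[\frac1T\sum_{t=1}^T r_t\ \Big|\ i_1=i\Big].$$
The policy is $\epsilon$-optimal if $\bar v^\pi(i)$ is within $\epsilon$ of the optimum for every $i$. We ask how many oracle queries are needed to find such a policy with probability $1-\delta$.

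Wang [1] proved that $\tilde O(\tau^2t_{mix}^2SA\,\epsilon^{-2}\log(1/\delta))$ queries suffice. Here $t_{mix}$ bounds the mixing times of all policies, and $\tau$ measures how far their stationary distributions are from uniform. The sharpest later bound, due to Zurek and Chen [9], is $O(SAH\epsilon^{-2}\log(SA/\delta))$, where $H\le3t_{mix}$ is one plus the span of the optimal difference-of-value vector. That bound is optimal among *nonadaptive* methods, which choose all queries before seeing any answer. The known lower bound for general methods has $\log(1/\delta)$ in place of $\log(SA/\delta)$ [5].

We close this gap for mixing MDPs. Our method needs
$$O\left(SA\Big(\frac H{\epsilon^2}+\frac{t_{mix}}\epsilon\Big)\log\frac1\delta\right)\ \le\ O\left(\frac{SA\,t_{mix}}{\epsilon^2}\log\frac1\delta\right)$$
queries (Theorem 3). The bound has no hidden logarithm and does not involve $\tau$. Given a sample budget, the method needs to know neither $H$ nor $t_{mix}$.

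Under the usual condition $t_{mix}\gtrsim\log_AS$, the right-hand side is also a lower bound, while nonadaptive methods must pay $\log(SA/\delta)$ (Theorem 4). At constant confidence, adaptivity therefore saves a factor of $\Theta(\log(SA))$.

We also treat weakly communicating MDPs with no mixing assumption (Theorem 5). There we reach the optimal rate $SAH\epsilon^{-2}\log(1/\delta)$ whenever $A\ge\log S$ and $\delta\le1/\log(SA)$.

**Outline** Section 2 reviews earlier work, and Section 3 sets up the assumptions and the dual problem. Section 4 presents the method. Section 5 contains the upper and lower bounds, and Section 6 concludes. The appendices hold the probabilistic estimates.

**Notations** For $f\in\mathbb R^S$, let $\mathrm{sp}(f)=\max f-\min f$. We write $P_{ia}f$ and $\mathrm{Var}_{ia}(f)$ for the mean and variance of $f_j$ when $j\sim P_{ia}$. Squares and inequalities of vectors are entrywise, and a scalar is identified with a constant vector. The symbols $O,\Omega,\Theta$ hide absolute constants only, and $\tilde O$ also hides logarithms. Throughout, $\epsilon\in(0,1)$ and $\delta\in(0,1/2]$.

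## 2 Related Literatures

The polynomial dependence on the parameters is well understood. Jin and Sidford removed $\tau$ from the bound of [1] in [2], and they proved a nonadaptive lower bound linear in $t_{mix}$ in [3]. Wang, Blanchet and Glynn [4] matched it up to logarithms. For weakly communicating MDPs, Zurek and Chen obtained $\tilde O(SAH/\epsilon^2)$ [6] and later removed the need for prior knowledge [7, 8]. Recent model-free methods reach this rate with $\tilde O(SA)$ memory, for small $\epsilon$ in [10] and for all $\epsilon$ in [11].

The closest work is [9], which determines the logarithmic factor for nonadaptive sampling. For a single state, median elimination [12] shows that adaptivity removes the factor $\log A$. To our knowledge, no counterpart was known for average-reward MDPs. Logarithmic factors in the different problem of episodic regret are studied in [13]. Table 1 compares the bounds.

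| Method | Setting | Sample complexity | Reference |
|---|---|---|---|
| Primal-dual $\pi$ learning | mixing, $\tau$-stationary | $\tilde O(\tau^2t_{mix}^2SA\epsilon^{-2})$ | [1] |
| Mirror descent | mixing | $\tilde O(t_{mix}^2SA\epsilon^{-2})$ | [2] |
| Discounted reduction | mixing | $SAt_{mix}\epsilon^{-2}\log\frac{SAt_{mix}}{\epsilon\delta}$ | [4] |
| Plug-in | weakly communicating | $SAH\epsilon^{-2}\log\frac{SA}\delta$ | [9] |
| Replay $\pi$ learning | mixing | $SA(H\epsilon^{-2}+t_{mix}\epsilon^{-1})\log\frac1\delta$ | Theorem 3 |
| Lower bound | mixing | $SAt_{mix}\epsilon^{-2}\log\frac1\delta$ | Theorem 4 |
| Boosted replay | weakly communicating | $S(A+\iota)H\epsilon^{-2}\log\frac\iota\delta$ | Theorem 5 |

*Table 1: Oracle queries needed for an $\epsilon$-optimal policy. Here $\iota=\log(SA/\delta)$.*

Our method and proofs borrow several ideas.

- The update is a form of delayed Q-learning [14] applied to replayed samples [15]. Discounted Q-learning was used to collect average reward in [16].
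- Doubling batches, with a union bound over their possible configurations, appear in [17].
- Our duality gap is that of [1]. Rounding a nearly feasible dual vector to a policy follows [2].
- To decouple a value vector from the samples of one pair, we use the absorbing-state construction of [18] and the monotone residual bracketing of [9].
- Our variance estimates descend from the total-variance argument of [19].
- The lower bound adapts the tree constructions of [20, 5, 9].

The new ingredient is a cap on how often a sample may be reused. The cap yields one deviation bound that holds for *all* value vectors at no logarithmic cost (Lemma 4). We combine it with a second-moment estimate showing that no exploration bonus is needed (Lemma 6).

## 3 Mixing MDP, Bellman Equation, and Duality

**Assumption 1 (Solvable Bellman Equation).** There exist $\bar v^*\in\mathbb R$ and $h^*\in\mathbb R^S$ with
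$$\bar v^*+h_i^*=\max_a\{r_{ia}+P_{ia}h^*\},\qquad i\in\mathcal S.\tag{1}$$

This holds for every weakly communicating MDP, and $\bar v^*\in[0,1]$ is then the optimal average reward from every state [21, Chapters 8–9]. Let $H=1+\mathrm{sp}(h^*)$, and fix a deterministic policy $\pi^*$ that attains the maxima in (1).

**Assumption 2 (Unichain Decision Process).** Every stationary policy has a single recurrent class.

In this case $\bar v^\pi$ is a scalar, and the equation $\bar v^\pi+h^\pi=r^\pi+P^\pi h^\pi$ determines $h^\pi$ up to an additive constant. Let $B=1+\sup_\pi\mathrm{sp}(h^\pi)$. Assumption 2 implies Assumption 1, with $H\le B$.

We call the MDP *$t_{mix}$-mixing* if every deterministic policy $\pi$ has a stationary distribution $\nu^\pi$ with $\|(P^\pi)^{t_{mix}}(i,\cdot)-\nu^\pi\|_{TV}\le1/4$ for all $i$. This class contains the one studied in [1].

**Lemma 1.** *A $t_{mix}$-mixing MDP satisfies Assumption 2 with $B\le3t_{mix}$.*

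*Proof.* Let $\pi$ be deterministic. Any two rows of $(P^\pi)^{t_{mix}}$ are within $1/2$ in total variation. Hence there is one recurrent class, and this matrix shrinks spans by a factor of at least two. So $h^\pi=\sum_{t\ge0}((P^\pi)^tr^\pi-\bar v^\pi)$ has span at most $2t_{mix}$.

The transition graph of a randomized policy contains that of a deterministic one, so it also has one recurrent class. Normalize $h_j^\pi=0$. The linear system for $(\bar v^\pi,h^\pi)$ is nonsingular, and the action distribution at any one state enters a single equation, affinely. By Cramer's rule, $h_i^\pi$ is a ratio of affine functions of that distribution, with a nonvanishing denominator. It is therefore maximized at a pure action. Treating the states one at a time shows that $h^\pi_i-h^\pi_j$ is maximized by a deterministic policy. ∎

**Linear Duality** The dual linear program of (1) maximizes $\sum\mu_{ia}r_{ia}$ over stationary state-action distributions $\mu$. For an arbitrary distribution $\mu$ on $\mathcal S\times\mathcal A$, define
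$$\mathcal D(f)=\sum_{i,a}\mu_{ia}(P_{ia}f-f_i),\qquad \mathcal G=\sum_{i,a}\mu_{ia}(\bar v^*+h_i^*-r_{ia}-P_{ia}h^*).$$
The vector $\mu$ is dual feasible exactly when $\mathcal D(f)=0$ for all $f$. The duality gap $\mathcal G$ is nonnegative by (1).

We will also use the elementary inequality
$$\mathrm{Var}_{ia}(f)\le P_{ia}(f-f_i)^2=(P_{ia}f^2-f_i^2)-2f_i(P_{ia}f-f_i).\tag{2}$$

## 4 Replay $\pi$ Learning

We first explain how the dual problem guides the sampling. We then state the algorithm and count its cost.

### 4.1 Dual Vectors with Bounded Sample Reuse

If every pair receives $n$ samples, a few pairs look much better than they are, and an empirical optimizer concentrates on them. This is the source of the factor $\log(SA)$.

We instead build $\mu$ from a long walk through stored samples, and we retire each sample after a fixed number of uses. A pair can then carry a large weight in $\mu$ only if it has been sampled proportionally often. The walk is steered by a nonincreasing value estimate. To reach high confidence, it moves among $K$ independent copies of the data.

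### 4.2 The Replay $\pi$ Learning Algorithm

The parameters are an even buffer length $n$, a horizon $L$, a number of replays $R$, and a number of copies $K$. We require
$$2\le L\le n/20000,\qquad R\ge n.\tag{3}$$
Set $\gamma=1-1/L$, $N=KSA$ and $T=NnR$.

A *cell* is a triple $x=(k,i,a)$ with $k\in\{1,\dots,K\}$, so there are $N$ cells. Each cell holds a number $Q(x)$ and a *buffer*, which is a list of oracle samples for $(i,a)$ that is read cyclically. One reading of the whole list is a *pass*. At all times, $V(k,i)=\max_aQ(k,i,a)$. Ties are broken by a fixed rule.

**Algorithm 1: Replay $\pi$ Learning**

1. Give every cell $x$ a buffer of $n$ fresh samples, and set $Q(x)=L$. Start at any $(k,i)$.
2. For $t=1,\dots,T$:
   - (a) Choose $a\in\arg\max_{a'}Q(k,i,a')$, and let $x=(k,i,a)$.
   - (b) Read the next sample $(j,r)$ in the buffer of $x$, and record the target $r+\gamma V(k,j)$.
   - (c) If this completes a pass, set $Q(x)\leftarrow\min\{Q(x),\text{ mean target of the pass}\}$. If it completes the $R$-th pass of this buffer, replace the buffer by a fresh one of twice the length.
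   - (d) With probability $\gamma$, move to $(k,j)$. Otherwise *restart* at a maximizer of $V$ over all copies and states.
3. Let $\mu_{ia}$ be the fraction of iterations that used $(i,a)$, in any copy. Output $\hat\pi_{ia}=\mu_{ia}/\sum_{a'}\mu_{ia'}$, chosen arbitrarily at unvisited states. Also output the mean $\hat v$ of the $T$ rewards read.

### 4.3 Implementation and Number of Queries

A retired buffer of length $m$ accounts for $mR$ iterations. The retired buffers therefore have total length at most $T/R=Nn$, and their replacements have total length at most $2Nn$. So **Algorithm 1 always makes at most $3Nn$ queries.**

If the maxima are stored in heaps, an iteration takes $\tilde O(1)$ time apart from the queries. The space required is $O(Nn)$.

## 5 Sample Complexity and Run Time Analysis

We first show that $\mu$ is nearly feasible and nearly optimal for the dual program. We then convert this into a guarantee for $\hat\pi$. No effort is made to optimize constants.

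### 5.1 Primal-Dual Convergence

**Theorem 1 (Dual Feasibility and Duality Gap).** *Suppose that Assumption 1 and (3) hold, and that $L\ge H$. Let*
$$\eta=550\sqrt{\frac Hn}+\frac{8H}L+\frac{8L}{\sqrt{nR}}.$$
*With probability at least $1-4e^{-2K}$, we have $\mathcal G\le\eta$, $|\hat v-\bar v^*|\le\eta$, and*
$$|\mathcal D(f)|\le44\sqrt{\frac{\kappa\,\mathrm{sp}(f)}n}+\frac{8\,\mathrm{sp}(f)}L\tag{4}$$
*simultaneously for all $f\in\mathbb R^S$ and all scalars $\kappa\ge0$ with $P^{\hat\pi}f-f\le\kappa$.*

The proof is in Appendix A. Because (4) is uniform in $f$, we may apply it to a vector that depends on the output.

### 5.2 Sample Complexity for Achieving $\epsilon$-Optimal Policies

**Theorem 2 (Error of the Output Policy).** *Under Assumption 2 and (3), with probability at least $1-4e^{-2K}$,*
$$\bar v^*-\bar v^{\hat\pi}\le1100\sqrt{\frac Hn}+\frac{49B}L+\frac{16L}{\sqrt{nR}}.$$

*Proof.* The claim is trivial if $L<H$, so assume that $L\ge H$ and that the event of Theorem 1 occurs. Let
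$$\Delta=\bar v^*-\bar v^{\hat\pi}\ge0,\qquad g=\bar v^*+h^*-r^{\hat\pi}-P^{\hat\pi}h^*\ge0,\qquad f=h^*-h^{\hat\pi}.$$
Then $\mathrm{sp}(f)\le2B$ and $P^{\hat\pi}f-f=\Delta-g\le\Delta$. Averaging this identity over the state marginal of $\mu$ gives $\mathcal D(f)=\Delta-\mathcal G$. By (4) with $\kappa=\Delta$,
$$\Delta\le\eta+44\sqrt{\frac{2B\Delta}n}+\frac{16B}L\le\eta+\frac\Delta2+\frac{1936B}n+\frac{16B}L.$$
By (3), $\Delta\le2\eta+33B/L$. The claim follows from $H\le B$. ∎

Our main result now follows by choosing the parameters.

**Theorem 3 (Overall Sample Complexity and Run Time).** *Under Assumption 2, Algorithm 1 finds an $\epsilon$-optimal policy with probability at least $1-\delta$ from*
$$O\left(SA\Big(\frac H{\epsilon^2}+\frac B\epsilon\Big)\log\frac1\delta\right)$$
*queries. For a $t_{mix}$-mixing MDP, it can be run with $O(SA\,t_{mix}\epsilon^{-2}\log(1/\delta))$ queries and, if a query takes $\tilde O(1)$ time, in time $\tilde O(SA\,t_{mix}^2\epsilon^{-4}\log(1/\delta))$.*

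*Proof.* Let $K=\lceil\frac12\log(4/\delta)\rceil$. For the first claim, take $n\ge40000$, $L=n/20000$ and $R=n^2$. Theorem 2 bounds the error by $O(\sqrt{H/n}+B/n)$, so $n=O(H/\epsilon^2+B/\epsilon)$ suffices. The number of queries is at most $3KSAn$.

For the second claim, use Lemma 1. Take $L=300\,t_{mix}/\epsilon$, and let $R=n$ be a large constant multiple of $t_{mix}/\epsilon^2$. The error is then at most $\epsilon$, and there are $T=KSAn^2$ iterations. ∎

The first choice of parameters depends only on $n$ and $\delta$. Bounds on $H$ and $B$ are needed only to decide which budget achieves a prescribed $\epsilon$.

### 5.3 Matching Lower Bounds

**Theorem 4 (Adaptive and Nonadaptive Lower Bounds).** *Let $S\ge8$, $t_{mix}\ge8\lceil\log_AS\rceil$, $\epsilon\le1/64$ and $\delta\le1/8$. Suppose that an algorithm makes at most $Z$ queries and, on every $t_{mix}$-mixing MDP, returns an $\epsilon$-optimal policy with probability at least $1-\delta$. Then*
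$$Z=\Omega\big(SA\,t_{mix}\epsilon^{-2}\log(1/\delta)\big).$$
*If the algorithm is nonadaptive, the same bound holds with $\log(SA/\delta)$.*

*Proof.* Let $m=\lfloor S/4\rfloor$, $p=2/t_{mix}\le1/4$ and $\theta=64\epsilon\le1$. Build a tree whose levels, from the leaves up, have sizes $m,\lceil m/A\rceil,\dots,1$, with between $1$ and $A$ children per internal node. It has depth $d=\lceil\log_Am\rceil$ and at most $3m$ nodes. Add a state $\star$. The reward is $1$ at $\star$ and $0$ elsewhere. Leftover states move directly to the root.

From a tree node or from $\star$, every action moves to the root with probability $p$. The remaining probability is assigned as follows.

- An action at an internal node leads to a child, and each child is reached by some action.
- An action at a leaf leads to $\star$ with probability $p$, and stays with probability $1-2p$.
- An action at $\star$ stays.

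Call this MDP $\mathcal M_0$. For each of the $M=mA\ge SA/8$ leaf-action pairs $x$, let $\mathcal M_x$ raise the probability that $x$ leads to $\star$ to $p(1+\theta)$, at the expense of staying. All these MDPs are $t_{mix}$-mixing, because $(1-p)^{t_{mix}}<1/4$.

Fix a policy $\pi$, and let $\mu^\pi$ be its stationary state-action distribution in $\mathcal M_x$. The leaves and $\star$ have total mass $\alpha=(1-p)^d\ge1/2$. Flow balance at $\star$ gives $p\bar v^\pi=p(\alpha-\bar v^\pi)+p\theta\mu^\pi_x$, so
$$\bar v^\pi=(\alpha+\theta\mu_x^\pi)/2.$$
Let $\omega_x$ be the probability that $\pi$, descending from the root without a reset, reaches the leaf of $x$ and first plays the action of $x$. These numbers depend only on $\pi$ and sum to one. A leaf is left with probability at least $2p$ per step, so flow balance there gives $\mu_x^\pi\le\alpha\omega_x/2$.

The policy that heads for $x$ has $\mu^\pi_x=\alpha/(2+\theta)\ge\alpha/3$. A policy with $\omega_x\le1/2$ therefore loses at least $\theta\alpha/24>\epsilon$. Thus an $\epsilon$-optimal policy identifies $x$ as the unique pair with $\omega_x>1/2$.

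One query at $x$ has Kullback–Leibler divergence at most
$$(p\theta)^2\Big(\frac1p+\frac1{1-3p}\Big)\le2p\theta^2$$
between $\mathcal M_0$ and $\mathcal M_x$, in either direction. Other queries have divergence zero.

Under $\mathcal M_0$, the two least queried leaf-action pairs each receive at most $Z/(M-1)$ queries in expectation. One of them, say $x$, is identified with probability at most $1/2$. Under $\mathcal M_x$ it is identified with probability at least $1-\delta$. The chain rule and data processing give
$$\frac{2p\theta^2Z}{M-1}\ge\frac12\log\frac1{4\delta},$$
which proves the first claim.

For a nonadaptive algorithm, draw $x$ uniformly. The mutual information between $x$ and the observations is at most the average divergence of their law under $\mathcal M_x$ from their law under $\mathcal M_0$. This is at most $2p\theta^2Z/M$. By Fano's inequality and $M\ge4$, the information is at least $\frac78\log M-\log2\ge\frac38\log M$. Combining the two bounds on $Z$ proves the second claim. ∎

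### 5.4 Boosting to Weakly Communicating MDPs

Without mixing, the policy must be made good from every initial state. We do this through discounted problems. For a horizon $L_0>1$, let $\gamma_0=1-1/L_0$ and $V^\pi=(I-\gamma_0P^\pi)^{-1}r^\pi$, and let $V^*$ be the optimal discounted value.

**Lemma 2 (Discounted MDP with an Initial Distribution).** *For any MDP and any known distribution $q$ on $\mathcal S$, one can find $\pi$ with $q^\top(V^*-V^\pi)\le\epsilon L_0$, with probability at least $1-\delta$, from*
$$O\left(SA\Big(\frac{1+\mathrm{sp}(V^*)}{\epsilon^2}+\frac{L_0}\epsilon\Big)\log\frac1\delta\right)\text{ queries.}$$

*Proof.* After each query, with probability $1/L_0$, replace the next state by a draw from $q$. The resulting MDP is unichain. Its policies have $\bar v^\pi=q^\top V^\pi/L_0$ and $h^\pi=V^\pi$, and its Bellman equation is solved by $h^*=V^*$. Apply Theorem 3 with $B\le1+L_0$. ∎

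We also need a span-dependent guarantee for the plug-in method, of the kind established in [9]. Appendix B proves the form used here.

**Lemma 3 (Plug-in Estimates).** *Consider a discounted MDP with $M$ state-action pairs, possibly with state-dependent action sets, and with $\mathrm{sp}(V^*)\le b$ for some $b\ge1$. Let $y>0$, and draw $m\ge256L_0^2y/b$ samples per pair. Let $\tilde V$ and $\tilde\pi$ be the optimal value and a deterministic optimal policy of the empirical MDP. With probability at least $1-2Me^{-y}$,*
$$\|\tilde V-V^*\|_\infty\le12L_0\sqrt{by/m},\qquad V^*-V^{\tilde\pi}\le24L_0\sqrt{by/m}.$$

**Theorem 5 (Sample Complexity Without Mixing).** *Suppose that Assumption 1 holds and that $H$ is a known upper bound on $1+\mathrm{sp}(h^*)$. Let $\iota=\log(SA/\delta)$. An $\epsilon$-optimal policy can be found with probability at least $1-\delta$ from*
$$O\left(\frac{S(A+\iota)H}{\epsilon^2}\log\frac\iota\delta\right)\text{ queries.}$$

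*Proof.* It suffices to reach accuracy $14\epsilon$ with failure probability $3\delta$. Let $L_0=H/\epsilon$, and normalize $\min h^*=0$. By (1), $L_0\bar v^*+h^*$ is a supersolution of the discounted Bellman equation, and $L_0\bar v^*+h^*-H$ is a subsolution. Hence
$$|V^*-L_0\bar v^*|\le H.\tag{5}$$

*Step 1: estimate the optimal reward.* Apply Theorem 1 with $L=24H/\epsilon$ and $R=n=O(H/\epsilon^2)$. This gives $|\hat v-\bar v^*|\le\epsilon$ with probability $1-\delta$, and we assume that this holds. If $\hat v<13\epsilon$, every policy is $14\epsilon$-optimal and we are done.

Otherwise, introduce a fictitious action *stop*, which stays in place and earns $\hat v-13\epsilon$. An *auxiliary MDP* offers, at each state, the action stop and some mixtures of original actions. A mixture is sampled with one query.

By (5), $V^*$ is a supersolution for any auxiliary MDP. So the optimal value of such an MDP lies between $L_0\hat v-13H$ and $V^*$, and has span at most $15H$. With $O(H\iota/\epsilon^2)$ samples per pair, Lemma 3 estimates this value within $H$ and finds a policy within $2H$ of it. The auxiliary MDPs below have polynomially many pairs in $SA/\delta$ in total. All these calls therefore succeed with probability $1-\delta$, and we assume that they do.

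*Step 2: cover most states.* Set $U=\mathcal S$. For $s=1,\dots,J$, where $J=\lceil\log_{8/5}(\iota/\delta)\rceil$, do the following while $U$ is nonempty.

1. Apply Lemma 2, with $q$ uniform on $U$ and failure probability $1/4$, to obtain $\pi_s$.
2. Estimate the optimal value of the auxiliary MDP with the two actions $\pi_s$ and stop.
3. Remove from $U$ each state whose estimate is at least $L_0\hat v-5H$.

Suppose that Lemma 2 succeeds in a round. By Markov's inequality, at least half of $U$ has $V^{\pi_s}\ge V^*-2H\ge L_0\hat v-4H$, and these states are removed. If $X$ is the number of successful rounds, counting skipped rounds as successes, then $\mathbf E\,2^{-X}\le(5/8)^J\le\delta/\iota$. So $|U|\le S/\iota$ at the end, except with probability $\delta$. We abort if this fails.

At a state removed in round $s$, the optimal value of that round's auxiliary MDP is at least $L_0\hat v-6H\ge V^*-8H$.

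*Step 3: solve the reduced problem.* Form the auxiliary MDP that offers stop and all the policies $\pi_s$ everywhere, and all original actions on $U$. Let $V'$ be its optimal value. Outside $U$ we have $V^*-V'\le8H$. On $U$, a discount-optimal action is available, so $V^*-V'\le\gamma_0\max(V^*-V')$. Hence $V'\ge V^*-8H$ everywhere.

Lemma 3 returns a deterministic policy $\pi$ of this MDP with
$$V^\pi\ge V^*-10H\ge L_0\bar v^*-11H>L_0\hat v-13H.$$
At a state where it stopped, its value would equal $L_0\hat v-13H$. So $\pi$ never stops, and it is a stationary randomized policy of the original MDP. Multiplying $(I-\gamma_0P^\pi)V^\pi=r^\pi$ by the limiting matrix of $P^\pi$ gives $\bar v^\pi\ge\min V^\pi/L_0\ge\bar v^*-11\epsilon$.

The number of queries is $O\big(H\epsilon^{-2}(SAJ+SJ\iota+|U|A\iota)\big)$, as claimed. ∎

If $A\ge\log S$ and $1/(SA)\le\delta\le1/\log(SA)$, this bound is $O(SAH\epsilon^{-2}\log(1/\delta))$. For smaller $\delta$, the bound of [9] already has this form. The instances in Theorem 4 are weakly communicating with $H\le3t_{mix}$, so the rate is optimal in the parameter range of that theorem.

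## 6 Summary

For $t_{mix}\gtrsim\log_AS$, the minimax sample complexity of $t_{mix}$-mixing average-reward MDPs is $\Theta(SA\,t_{mix}\epsilon^{-2}\log(1/\delta))$. Replay $\pi$ Learning attains it by sampling each pair in proportion to its use. Its run time is nearly linear in $SA$.

The improvement concerns samples. The method stores its buffers, so it needs more memory than those of [10, 11], and it reads each sample many times. For weakly communicating MDPs, a factor $\log\log(SA)$ remains at constant confidence, and the case $A\ll\log S$ is not settled here.

## Appendix A. Proof of Theorem 1: Duality Gap Analysis

We assume the hypotheses of Theorem 1 throughout. We may suppose that all buffers are drawn in advance. Each cell $x$ has independent buffers $(x,l)$ of length $2^ln$ for the levels $l=0,\dots,N$, and no higher level is ever reached. Iteration $t$ uses the cell $(k_t,i_t,a_t)$ and reads the sample $(j_t,r_t)$. Let
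$$\mathcal V(f)=\sum_{i,a}\mu_{ia}\mathrm{Var}_{ia}(f).$$

We use Bernstein's inequality in the following form. A sum of independent centered variables, each bounded by $c$ in absolute value and with total variance $\sigma^2$, is at least $\sqrt{2\sigma^2y}+\frac23cy$ with probability at most $e^{-y}$.

**Lemma 4 (Uniform Deviation).** *With probability at least $1-2e^{-2K}$, we have $|\hat v-\sum\mu_{ia}r_{ia}|\le5/\sqrt n$ and*
$$|\mathcal D(f)|\le22\sqrt{\mathcal V(f)/n}+7\|f\|_\infty/L\qquad\text{for all }f\in\mathbb R^S.\tag{6}$$

*Proof.* For a buffer $\beta$ of length $|\beta|$ that belongs to the pair $(i,a)$, define
$$X_\beta(f)=\sum_{(j,r)\in\beta}(f_j-P_{ia}f),\qquad X'_\beta=\sum_{(j,r)\in\beta}(r-r_{ia}),\qquad \sigma^2_\beta(f)=|\beta|\,\mathrm{Var}_{ia}(f).$$
Call a set $\mathcal B$ of buffers *light* if its total length is at most $3Nn$. Such a set is determined by the $N$ integers $\sum_{l:(x,l)\in\mathcal B}2^l$, whose sum is at most $3N$. So there are at most $\binom{4N}N\le16^N$ light sets.

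Fix a light set $\mathcal B$, and consider the norm
$$\|f\|_{\mathcal B}=\Big(N\sum_{\beta\in\mathcal B}\sigma_\beta^2(f)\Big)^{1/2}+N\|f\|_\infty,$$
which does not depend on the samples. For fixed $f$, Bernstein's inequality with $y=8N$ gives $|\sum_{\mathcal B}X_\beta(f)|\le11\|f\|_{\mathcal B}$, except with probability $2e^{-8N}$. Hoeffding's inequality gives $|\sum_{\mathcal B}X'_\beta|\le4N\sqrt n$ with the same failure probability.

The unit sphere of any norm on $\mathbb R^S$ has a $\frac12$-net of size at most $5^S\le5^N$. A linear functional bounded by $11$ on the net has norm at most $22$. Since $2(5^N+1)16^Ne^{-8N}\le e^{-2N}$, with probability at least $1-e^{-2K}$ we have
$$\Big|\sum_{\beta\in\mathcal B}X_\beta(f)\Big|\le22\|f\|_{\mathcal B},\qquad\Big|\sum_{\beta\in\mathcal B}X'_\beta\Big|\le4N\sqrt n\tag{7}$$
for all light $\mathcal B$ and all $f$.

Fix an outcome on which (7) holds. Let $w_\beta\in[0,1]$ be the number of completed passes through $\beta$, divided by $R$. By Section 4.3, the support of $w$ is light. Counting iterations gives
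$$\sum_\beta w_\beta\sigma_\beta^2(f)\le(T/R)\,\mathcal V(f)=Nn\,\mathcal V(f).$$
Form a random set that includes each $\beta$ with probability $w_\beta$. This set is always light. Averaging (7) over it and using Jensen's inequality, we get
$$\Big|\sum_\beta w_\beta X_\beta(f)\Big|\le22N\big(\sqrt{n\mathcal V(f)}+\|f\|_\infty\big),\qquad\Big|\sum_\beta w_\beta X'_\beta\Big|\le4N\sqrt n.$$
Multiply both bounds by $R/T=1/(Nn)$. Unfinished passes account for at most $3Nn$ iterations, which is a fraction $3/R\le3/n$ of the total. This proves the reward bound, and also
$$\frac1T\Big|\sum_t(f_{j_t}-P_{i_ta_t}f)\Big|\le22\sqrt{\frac{\mathcal V(f)}n}+\frac{28\|f\|_\infty}n.$$

By Hoeffding's inequality, there are at most $T/L+\sqrt{TK}\le2T/L$ restarts, except with probability $e^{-2K}$. In every other iteration $j_t=i_{t+1}$. Telescoping gives
$$\frac1T\Big|\sum_t(f_{j_t}-f_{i_t})\Big|\le\frac{6\|f\|_\infty}L.$$
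The last two displays and $28/n\le1/L$ imply (6). ∎

**Lemma 5 (Self-Bounding Variance).** *Inequality (6) implies inequality (4).*

*Proof.* Let $b=\mathrm{sp}(f)$, and shift $f$ so that $-b\le f\le0$. Averaging (2) over $\mu$ and using $P^{\hat\pi}f-f\le\kappa$ gives
$$\mathcal V(f)\le\mathcal D(f^2)+2b\kappa.$$
Squaring is $2b$-Lipschitz on $[-b,0]$, so $\mathcal V(f^2)\le4b^2\mathcal V(f)$. Applying (6) to $f^2$ and using (3),
$$\mathcal D(f^2)\le44b\sqrt{\frac{\mathcal V(f)}n}+\frac{7b^2}L\le\frac{\mathcal V(f)}2+\frac{8b^2}L.$$
Hence $\mathcal V(f)\le4b\kappa+16b^2/L$. Substitute this into (6), and note that $88/\sqrt{nL}\le1/L$. ∎

It remains to show that the walk collects high reward. For each copy $k$, define $W^k\in[0,L]^S$ by the contractive fixed-point equation
$$W_i^k=\min_{0\le l\le N}\hat P^k_{i,l}\big(r+\gamma W^k_j\big),\qquad i\in\mathcal S,\tag{8}$$
where $\hat P^k_{i,l}$ averages over the samples $(j,r)$ in the level-$l$ buffer of the cell $(k,i,\pi^*(i))$. This is the discounted value of $\pi^*$ when an adversary selects the buffer at each state. It does not depend on the course of the algorithm.

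**Lemma 6 (Optimism Without Bonuses).** *With probability at least $1-e^{-2K}$,*
$$\max_{k,i}W_i^k/L\ge\bar v^*-500\sqrt{H/n}.$$

*Proof.* The copies are independent, so it suffices to show that one copy fails with probability at most $e^{-2}$. Drop the index $k$. Write $P=P^{\pi^*}$, and let $P_i$ and $\mathrm{Var}_i$ denote mean and variance over a fresh sample $(j,r)$ of the pair $(i,\pi^*(i))$. Let $\nu$ be a stationary distribution of $P$, and let $\|f\|_\nu^2=\sum_i\nu_if_i^2$. Define the residual
$$\zeta=W-r^{\pi^*}-\gamma PW.$$
By (1), $\nu^\top r^{\pi^*}=\bar v^*$, so $\nu^\top W/L=\bar v^*+\nu^\top\zeta\ge\bar v^*-\|\zeta\|_\nu$. We will bound $\mathbf E\|\zeta\|_\nu^2$.

*Step 1: reduce one residual to fixed functions.* Fix $i$, and condition on the buffers of all other states. For $u\in\mathbb R$, let $W(u)$ solve (8) at those states, with its $i$-th entry held at $u$. For $u<u'$, comparing value iterations gives $0\le W(u')-W(u)\le u'-u$. So the functions $G_u(j,r)=u-r-\gamma W_j(u)$ satisfy
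$$(u'-u)/L\le G_{u'}-G_u\le u'-u.$$
They do not depend on the buffers of state $i$.

The map $u\mapsto P_iG_u$ is an increasing bijection of $\mathbb R$. Write $G^z$ for the member of the family with mean $z$, and let $F^z=|G^z-G^0|$. Then
$$P_iF^z=|z|,\qquad\max F^z\le L\min F^z.\tag{9}$$
At $u=W_i$ we have $W(u)=W$ and $G_u=G^{\zeta_i}$. Equation (8) then says that $\max_l\hat P_{i,l}G^{\zeta_i}=0$.

Let $z>0$. If $\zeta_i\ge z$, monotonicity gives $\hat P_{i,0}G^z\le0$. If $\zeta_i\le-z$, it gives $\hat P_{i,l}G^{-z}\ge0$ for some $l$. In both cases, for some level and some sign,
$$\hat P_{i,l}F^{\pm z}\le|\hat P_{i,l}G^0|.$$

*Step 2: split the buffer.* Divide that buffer into its two halves. On one half, the mean of $G^0$ has absolute value $Y\ge|\hat P_{i,l}G^0|$. Since $F^{\pm z}\ge0$, its mean $\bar F$ on the other half is at most $2\hat P_{i,l}F^{\pm z}$. So $|\zeta_i|\ge z$ implies that
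$$z\le2Y\cdot(z/\bar F)$$
for some choice of level, sign and half. For each fixed choice, $Y$ and $\bar F$ are independent. The variable $Y$ does not depend on $z$, and $\mathbf EY^2=2\mathrm{Var}_i(G^0)/(2^ln)$.

For $y\ge2$, the event $\bar F\le z/y$ is empty unless $\min F^{\pm z}\le z/y$. In that case (9) gives $\max F^{\pm z}\le Lz/y$, and the multiplicative Chernoff bound yields
$$\mathbf P(\bar F\le z/y)\le\mathbf P(\bar F\le z/2)\le\exp\Big(-\frac{ny}{16L}\Big)\le e^{-y}.$$
Hence $z/\bar F$ is stochastically dominated by $\Lambda$, the maximum of $2$ and an independent standard exponential variable. Note that $\mathbf E\Lambda^2\le6$.

Write $Y_l$ for the variable $Y$ at level $l$. A union bound gives $\mathbf P(|\zeta_i|\ge z)\le4\sum_l\mathbf P(2\Lambda Y_l\ge z)$. Integrating against $2z\,dz$, still conditionally, we get
$$\mathbf E\zeta_i^2\le384\,\mathrm{Var}_i(G^0)/n.$$
On every outcome, $G^0=G^{\zeta_i}\pm F^{\zeta_i}$, and $P_i(F^{\zeta_i})^2\le L\zeta_i^2$ by (9). So $\mathrm{Var}_i(G^0)\le2\mathrm{Var}_i(r+\gamma W_j)+2L\zeta_i^2$. Removing the conditioning,
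$$\mathbf E\zeta_i^2\le\frac{768}n\,\mathbf E\big[\mathrm{Var}_i(r+\gamma W_j)+L\zeta_i^2\big].\tag{10}$$

*Step 3: sum the variances.* Let $h=h^*-\min h^*$ and $D=W-L\bar v^*-h$. By (1),
$$(I-\gamma P)D=\zeta',\qquad\text{where }\zeta'=\zeta-Ph/L.$$
The matrix $P$ is nonexpansive in $\|\cdot\|_\nu$, so $\|D\|_\nu\le L\|\zeta'\|_\nu$. Using stationarity and $H\le L$,
$$\sum_i\nu_i\mathrm{Var}_i(\gamma D)=\gamma^2\|D\|_\nu^2-\|D-\zeta'\|_\nu^2\le2L\|\zeta'\|_\nu^2\le4L\|\zeta\|_\nu^2+4H.$$
Since $|h-Ph|\le1$, we also have $\sum_i\nu_i\mathrm{Var}_i(h)=\|h\|_\nu^2-\|Ph\|_\nu^2\le2(H-1)$. Finally, $\mathrm{Var}_i(r)\le1/4$. The variance of a sum of three terms is at most three times the sum of their variances, so
$$\sum_i\nu_i\mathrm{Var}_i(r+\gamma W_j)\le18H+12L\|\zeta\|_\nu^2.$$
Averaging (10) over $\nu$ now gives
$$\mathbf E\|\zeta\|_\nu^2\le\frac{768}n\big(18H+13L\,\mathbf E\|\zeta\|_\nu^2\big).$$
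The residual is bounded, and $768\cdot13L/n\le1/2$ by (3). Hence $\mathbf E\|\zeta\|_\nu^2\le27648H/n$. By Markov's inequality, $\|\zeta\|_\nu>500\sqrt{H/n}$ has probability at most $0.111<e^{-2}$. ∎

**Lemma 7 (Reward of the Walk).** *With probability at least $1-e^{-2K}$,*
$$\hat v\ge\max_{k,i}W_i^k/L-8L/\sqrt{nR}.$$

*Proof.* Condition on all buffers, so that only the restart coins are random. Let $V^t$ be the value of $V$ at the start of iteration $t$, and put $s_t=(k_t,i_t)$ and $s_t'=(k_t,j_t)$. All entries of $Q$ and $V$ are nonincreasing and lie in $[0,L]$.

We claim that $Q(k,i,\pi^*(i))\ge W_i^k$ at all times. This holds initially. As long as it holds, $V(k,\cdot)\ge W^k$. By (8), every pass of the cell $(k,i,\pi^*(i))$ then has mean target at least $W^k_i$, so the update preserves the claim. In particular, $\max V^t\ge\max_{k,i}W_i^k$ for all $t$.

Now consider $\sum_t[V^t(s_t)-r_t-\gamma V^t(s'_t)]$, grouped by cell. Let $m_x$ be the length of the last buffer of cell $x$. The number $Q(x)$ is constant during a pass, and it equals $V^t(s_t)$ whenever $x$ is used. So a completed pass contributes at most $m_x$ times the resulting decrease of $Q(x)$. These decreases sum to at most $L$. The unfinished pass contributes at most $m_xL$. Since $\sum_xm_x\le3Nn$,
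$$\sum_tr_t\ge\sum_t\big[V^t(s_t)-\gamma V^t(s'_t)\big]-6LNn.$$
We have $V^1(s_1)=L\ge V^{T+1}(s_{T+1})$. Also, $\sum_t[V^t(s_t')-V^{t+1}(s_t')]$ is at most the total decrease of all entries of $V$, which is at most $NL$. Therefore
$$\sum_tr_t\ge\sum_t\big[V^{t+1}(s_{t+1})-\gamma V^{t+1}(s'_t)\big]-7LNn.$$
Given everything before the $t$-th restart coin, the $t$-th bracket has mean $\max V^{t+1}/L$ and lies in an interval of length $L$. By the Azuma–Hoeffding inequality, the brackets sum to at least $T\max_{k,i}W^k_i/L-L\sqrt{TK}$, except with probability $e^{-2K}$. Divide by $T=NnR$, and use $K\le N$ and $R\ge n$. ∎

**Proof of Theorem 1.** The events of Lemmas 4, 6 and 7 occur together with probability at least $1-4e^{-2K}$. Lemma 5 then gives (4), and Lemmas 6 and 7 give
$$\bar v^*-\hat v\le500\sqrt{H/n}+8L/\sqrt{nR}.$$
By (1), $P^{\hat\pi}h^*-h^*\le1$, so (4) applies to $h^*$ with $\kappa=1$. Since $\mathcal G=\bar v^*-\sum\mu_{ia}r_{ia}-\mathcal D(h^*)$, the reward bound of Lemma 4 yields
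$$|\mathcal G-(\bar v^*-\hat v)|\le49\sqrt{H/n}+8H/L.$$
These two displays and $\mathcal G\ge0$ imply $\mathcal G\le\eta$ and $|\hat v-\bar v^*|\le\eta$. ∎

## Appendix B. Proof of Lemma 3: Plug-in Analysis

We use the bracketing argument of [9]. Let $\tilde Q$ be the empirical optimal action-value function. For each pair $x$, let $\zeta_x=\tilde Q_x-r_x-\gamma_0P_x\tilde V$. Put $\lambda=\sqrt{y/(mb)}\le1/(16L_0)$.

Fix $x$, and condition on the samples of the other pairs. For $u\in[0,L_0]$, hold the action value of $x$ at $u$, and solve the empirical Bellman equations at the other pairs. The resulting value vector $V(u)\in[0,L_0]^S$ is nondecreasing and $1$-Lipschitz in $u$. So $G_u(j,r)=u-r-\gamma_0V_j(u)$ is continuous and increasing in $u$, and for each $u$ it takes values in an interval of length $L_0$. At $\tilde u=\tilde Q_x$, its empirical mean is $0$ and its true mean is $\zeta_x$.

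Let $\psi(u)=\sqrt{2y\mathrm{Var}_x(G_u)/m}+L_0y/m$. Let $u_+$ be the smallest $u$ with $P_xG_u\ge\psi(u)$, if there is one. It does not depend on the samples of $x$. If $\zeta_x\ge\psi(\tilde u)$, then $u_+\le\tilde u$, so the empirical mean of $G_{u_+}$ is at most $0$. By Bernstein's inequality, this has probability at most $e^{-y}$. The other sign is symmetric.

We have $\mathrm{Var}_x(G_{\tilde u})\le2+2\mathrm{Var}_x(\tilde V)$ and $y/m=\lambda^2b$. So with probability at least $1-2Me^{-y}$,
$$|\zeta_x|\le\lambda\big(\mathrm{Var}_x(\tilde V)+3b\big)\qquad\text{for all }x.\tag{11}$$

Let $E=L_0\max_d\sum_xd_x|\zeta_x|$, where $d$ ranges over the normalized discounted occupancy measures of all deterministic policies and initial states. Unrolling $\tilde V_i\ge\tilde Q_{ia}$ along an optimal policy gives $V^*-\tilde V\le E$. Unrolling the equality along $\tilde\pi$ gives $\tilde V-V^{\tilde\pi}\le E$. Thus
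$$\|\tilde V-V^*\|_\infty\le E,\qquad V^*-V^{\tilde\pi}\le2E,\qquad\tilde b:=\mathrm{sp}(\tilde V)\le\min\{L_0,\,b+2E\}.$$

Every pair $x=(i,a)$ satisfies $P_x\tilde V-\tilde V_i\le1+|\zeta_x|$. Every such $d$ satisfies $\sum_xd_x(P_xF-F_i)\le\mathrm{sp}(F)/L_0$ for all $F\in\mathbb R^S$. Applying (2) to $f=\tilde V-\max\tilde V$ therefore gives
$$\sum_xd_x\mathrm{Var}_x(\tilde V)\le\frac{\tilde b^2}{L_0}+2\tilde b\Big(1+\frac E{L_0}\Big)\le3\tilde b+2E\le3b+8E.$$
By (11), $E\le\lambda L_0(6b+8E)\le6\lambda L_0b+E/2$. Hence $E\le12L_0\sqrt{by/m}$. ∎
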